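\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithmic,amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}
\newtheorem{corol}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\alg}[1]{\textsc{#1}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Tr}{Tr}

\title{Linear-Time Erasure Quantization\\ Using Scheduled Codes On Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary erasure quantization (BEQ), a string of $n$ zeros, ones and
erasures must be described so that its $k$ unerased symbols are
reproduced exactly.  Martinian and Yedidia showed that, for a
memoryless source, duals of capacity achieving codes do this
efficiently with $k+o(n)$ bits.  We give a quantizer which uses
$k+O(n^{0.073})$ bits and whose encoder and decoder run in $O(n)$ time
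on a word RAM.  The two sides share random bits.  For every source
string the distortion is zero and the length bound holds with high
probability.  The exponent can be any number above
$(\omega-2)/(3\omega-2)$, where $\omega$ is the exponent of binary
linear algebra, so ordinary Gaussian elimination already gives any
number above $1/7$.  For a memoryless source the random bits can be
fixed, and the resulting linear-time codes attain both the
rate-distortion function and the optimal second-order term.
\end{abstract}

\section{Introduction}

Message passing on a graph can compress data as well as correct
errors.  Martinian and Yedidia \cite{MY} established this for binary
erasure quantization (BEQ) by dualizing codes and decoders for the
binary erasure channel (BEC).  With the ensembles of \cite{OS}, their
quantizer comes within any fixed $\gamma>0$ of the rate-distortion
function in time $O(n\log(1/\gamma))$.  This settles the limiting rate,
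but leaves open how many bits a fast quantizer must waste at block
length $n$.

Call the description length minus the number of unerased symbols the
\emph{redundancy}.  Known fast constructions stop at about $\sqrt n$,
the size of the natural fluctuations of the source.  For the dual
channel problem, LT codes have overhead $O(\sqrt n\log^2 n)$
\cite{Luby} and polar codes with large kernels have overhead
$n^{1/2+\epsilon}$ \cite{FHMV}, both in time $O(n\log n)$.  Pruned polar
codes take time $O(n\log\log n)$ with a polynomially small gap to
capacity \cite{WD}, and the codes of \cite{PSU} have complexity per bit
independent of a fixed gap.  Much smaller overhead is available at a
polynomial cost in time.  Windowed erasure codes use about $n^{3/2}$
symbol additions \cite{SB}.  Retrieval data structures, which solve
BEQ as a special case, reach redundancy $O(\log n)$ in roughly quadratic
time \cite{DW}; their versions with time $n(\log n)^{O(1)}$ have
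redundancy $n/(\log n)^{O(1)}$ \cite{DW,DHSW}.  We know of no published
quantizer with time $n^{1+o(1)}$ and redundancy $o(\sqrt n)$.  This is
the accuracy needed to attain the optimal second-order rate \cite{KV}.

We obtain redundancy $O(n^{0.073})$ in time $O(n)$ on a word RAM, with
high probability over shared random bits, for every source string.
Section~\ref{sec:model} describes the source and the model of
computation.  Section~\ref{sec:codes} builds the code, a tree of
Reed--Solomon constraints in which the erasure pattern decides when
each constraint is resolved.  It ends with our main results,
Theorem~\ref{th:main} and Corollary~\ref{cor:main}.
Section~\ref{sec:remarks} discusses what remains open, and
Appendix~\ref{app:proofs} contains the proofs.

\section{Quantization Model}
\label{sec:model}

Logarithms are to base 2.  We identify the field $\F_{2^a}$ with
$\F_2^a$, and subspaces and dimensions are always taken over $\F_2$.
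The notation $\Ot(\cdot)$ hides a fixed power of $\log n$.  We assume
throughout that $n$ is large.

\subsection{Binary Erasure Quantization}

A source is a string $\vec z\in\{0,1,*\}^n$.  Its \emph{pattern} is the
set of unerased positions, and $k(\vec z)$ is the size of this set.  A
binary string \emph{matches} $\vec z$, or has zero distortion, if the
two agree on the pattern.  The $2^k$ sources with a given pattern need
distinct descriptions, so $k(\vec z)$ bits is the benchmark.  In the
\emph{memoryless source} the symbols are independent, and each is $*$
with probability $e$ and otherwise a uniform bit.  Its rate-distortion
function at zero distortion is $1-e$.

\subsection{Computation}

We count operations on a random access machine with words of
$\Theta(\log n)$ bits.  The encoder and decoder share a supply of
uniformly random word-size integers, independent of the source.  This
plays the role of the random choice of a graph from an ensemble.

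Fix $\omega\in(2,3]$ such that the solution set of a binary linear
system with at most $m$ equations and unknowns can be computed in time
$O(m^\omega)$.  Gaussian elimination gives $\omega=3$.  The task reduces
to matrix multiplication \cite{IMH}, so $\omega=2.372$ is admissible
\cite{ADVXXZ}.  We use only fields $\F_{2^a}$ with $a=2\cdot3^j$.  For
these $x^a+x^{a/2}+1$ is irreducible \cite{vL}, and a field operation
takes time $a(\log a)^{O(1)}$ \cite{GG}.

\section{Codes For Erasure Quantization}
\label{sec:codes}

Over a large field, erasure quantization is solved without redundancy
by passing a polynomial through the unerased symbols.  If we group bits
into field elements, however, a symbol is only required to lie in a
coset $b+V$ of some subspace $V\subseteq\F_{2^a}$.  We call the symbol
\emph{fixed} if $V=0$, \emph{free} if $V=\F_{2^a}$, and \emph{partial}
otherwise.  Interpolation handles fixed and free symbols cheaply,
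whereas partial symbols need binary linear algebra.  Our aim is to keep
the partial symbols few and short.

\subsection{Reed--Solomon Codes Tolerate A Few Partial Symbols}

Let $\xi_1,\dots,\xi_N\in\F_{2^a}$ be distinct and let
$\beta_1,\dots,\beta_N$ be nonzero \emph{multipliers}.  We seek a
polynomial $f$ over $\F_{2^a}$ with
\begin{equation}
\label{eq:constraint}
\beta_i f(\xi_i)\in b_i+V_i\qquad(1\le i\le N).
\end{equation}
The \emph{load} of this system is $\theta=\frac1a\sum_i\codim V_i$.  For
an integer $u\ge0$, let $K_u$ be the space of solutions of degree less
than $u$ when all $b_i$ are zero.  We call the system \emph{sharp} if
\begin{itemize}
\item $K_u=0$ whenever $u\le\theta-1$, and
\item whenever $u\ge\theta+1$, there is a solution of degree less than
$u$ for every choice of the $b_i$.  In this case
$\dim K_u=(u-\theta)a$.
\end{itemize}
Thus in a sharp system the high coefficients of $f$ may be chosen at
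will and determine the low ones, with the change taking place at degree
about $\theta$.  The next theorem follows from a weight counting
argument of the kind used by Thommesen for concatenated codes
\cite{Thom}.

\begin{thrm}
\label{th:sharp}
Suppose that at most $g$ of the $V_i$ are partial and that
$a\ge g+\lambda$.  If the multipliers are independent and uniform on
$\F_{2^a}\setminus\{0\}$, then the system is sharp with probability at
least $1-2^{1-\lambda}$.
\end{thrm}

\subsection{Arrays}

As in generalized concatenation \cite{BZ}, we fill in the inputs of an
inner code one stage at a time.  An \emph{array} for a block of source
positions has $R$ rows, $T$ stages and a symbol size $a$.  Each row has
at most one \emph{cell} in each stage, and a cell holds an element of
$\F_{2^a}$.  The array also has some \emph{stored bits}, which go
directly into the description.  A binary linear map takes the cell
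values and the stored bits to a reconstruction of the block.

An array is \emph{regular} for a pattern if it is equipped with a
subspace $V$ for each cell and with a procedure such that the following
hold.
\begin{enumerate}
\item[(A1)] Let the source have the given pattern.  In each stage
$t=1,\dots,T$, the procedure announces a vector $b$ for every cell of
the stage, and is then handed an arbitrary value in $b+V$ for every such
cell.  After stage $T$ it returns stored bits for which the
reconstruction matches the source.
\item[(A2)] The number of stored bits plus the sum of $\codim V$ over all
cells equals the number of unerased positions in the block.
\item[(A3)] Each stage has at most one partial cell.  If $m_t$ is the sum
of $\dim V$ over the cells of stage $t$, and $m_0=Ra$, then each
\emph{drop} $(m_{t-1}-m_t)/a$ lies in $[0,1]$.
\end{enumerate}
The subspaces do not depend on the values of the unerased bits.
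Property (A2) says that the array wastes nothing.  Note that the drops
of a regular array sum to at most $R$.

An array of \emph{level 0} has $R=T=1$ and no stored bits, and its one
cell is the reconstruction of $a_0$ source positions.  It is always
regular: $V$ consists of the vectors supported on the erasures, and $b$
is the source with its erasures set to zero.

\subsection{Merging And Scheduling}

An array of level $h+1$ is formed by merging $g$ arrays of level $h$ on
disjoint blocks.  (Nested groups of this sort also appear in the erasure
codes of \cite{EL}.)  Each old stage is replaced by a polynomial, and
the coefficients of that polynomial form a new row, with the highest
degrees first.  A polynomial with a heavy load runs out of free
coefficients early, and one with a light load runs out late.  Hence a
fluctuation in load merely changes the time at which a polynomial is
resolved.  All we need is that the polynomials are resolved in the right
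order, and this depends only on the \emph{differences} between
consecutive loads.

A rough count shows what is gained.  With $T$ stages over $n$ positions,
the load of a stage fluctuates by about $\sqrt n/T$ bits.  Consecutive
fluctuations differ by only about $\sqrt{n/T^3}$ bits, and this will be
the symbol size.  Linear algebra then costs $T(n/T^3)^{\omega/2}$, which
is at most $n$ once $T\ge n^{(\omega-2)/(3\omega-2)}$.  The redundancy
will be about $T$.

\subsubsection{Parameters}

Fix $0<\rho<1/3$ and $\epsilon>0$, and put
\begin{equation}
\label{eq:tau}
\tau=\rho+\frac{\omega}{2}(1-3\rho).
\end{equation}
Let $\lambda=\lceil\log^2n\rceil$, $g=\lambda^\kappa$ and $\ell=g^\rho$,
where $\kappa$ is a constant integer.  Let $r$ be the least power of 3
with $r\ge48\sqrt{\lambda g/\ell^3}$.  We take $\kappa$ large enough, in
terms of $\rho$ and $\epsilon$, that
\begin{equation}
\label{eq:params}
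\ell\ge20,\qquad g\ge\lambda\ell,\qquad
\ell r^\omega\le g^{\tau+\epsilon},\qquad \ell^3r\le g.
\end{equation}
Let $a_0$ be the least number of the form $2\cdot3^j$ with
$a_0\ge g+\lambda$.  An array of level $h$ covers $a_0g^h$ positions and
has symbol size $a_h=a_0r^h$.  All arrays of level $h$ have the same
numbers $R_h$ and $T_h$ of rows and stages and the same layout of cells.

\subsubsection{The merged code}

Consider $g$ arrays of level $h$, called the \emph{children}, and write
$R,T,a$ for $R_h,T_h,a_h$.  Suppose they have $N_t\le gR$ cells in stage
$t$ altogether.  Give these cells distinct points $\xi_i$ and fresh
random multipliers $\beta_i$, and let cell $i$ take the value
$\beta_if_t(\xi_i)$, where $f_t$ is a polynomial over $\F_{2^a}$.

For $j\ge0$, \emph{piece} $j$ of $f_t$ consists of the coefficients of
degrees $jr,\dots,(j+1)r-1$, read as one symbol of $ra$ bits.  The merged
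array has $R'=T$ rows and $T'$ stages.  Row $t$ has an integer
\emph{offset} $c_t$, and piece $j$ of $f_t$ is
\[
\begin{cases}
\text{set to zero}&\text{if }c_t-j<1,\\
\text{the cell of row $t$ in stage $c_t-j$}&\text{if }1\le c_t-j\le T',\\
\text{stored}&\text{if }c_t-j>T'.
\end{cases}
\]
The stored bits of the children remain stored.  It remains to choose the
offsets and $T'$.

\subsubsection{The schedule}

Each merge will be subjected to a test.  An array \emph{passes} if all
the merges inside it pass their tests, and Theorem~\ref{th:correct} will
show that it is then regular.  We define the drops of an array which
does not pass to be zero.  Let $\Delta_t$ be the sum of the drops of the
$g$ children at stage $t$.  If they all pass, the system
\eqref{eq:constraint} for $f_t$ has load
\begin{equation}
\label{eq:load}
\theta_t=N_t-gR+\Delta_1+\dots+\Delta_t.
\end{equation}

The decoder does not know these loads, so the schedule is taken from a
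simulation.  Suppose both sides know that each position is unerased
independently with probability $p$.  For each level $h$ they use shared
randomness to draw a \emph{pilot}: $g$ further arrays of level $h$, with
fresh multipliers and a fresh pattern from this distribution.%
\footnote{A multiplier can be sampled from $a$ random bits, and a pilot
position from $\lambda$ random bits, to within total variation
$O(2^{-\lambda})$.  There are $n^{O(1)}$ such draws, so the error is
absorbed by our probability bounds.}
Let $\hat\Delta_t$ be the sums of its drops, and define $\hat\theta_t$
from them by \eqref{eq:load}.  All merges from level $h$ to level $h+1$
use
\begin{gather}
\sigma_t=4\sqrt{\lambda\hat\Delta_t}+8\lambda,\qquad
c_t=\Bigl\lceil\frac{\hat\theta_t}{r}
 +\sum_{i\le t}\Bigl(5+\frac{\sigma_i}{r}\Bigr)\Bigr\rceil,
\label{eq:offsets}\\
T'=4+\Bigl\lceil\sum_{t\le T}\Bigl(5+\frac{2\sigma_t}{r}\Bigr)\Bigr\rceil.
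\label{eq:stages}
\end{gather}
A merge passes its \emph{test} if its children pass and, for every $t$,
the system for $f_t$ is sharp and $|\Delta_t-\hat\Delta_t|\le\sigma_t$.

\subsection{Iterative Quantization}

We describe the messages at a merge, then the step at the root of the
tree, and finally the guarantees of the whole algorithm.

\subsubsection{Messages at a merge}

Call piece $j$ of $f_t$ \emph{early} if $jr\ge\theta_t+1$, \emph{late} if
$(j+1)r\le\theta_t-1$, and \emph{critical} otherwise.  To the cell
holding this piece we assign the subspace
\begin{equation}
\label{eq:newV}
V=\{\text{piece $j$ of $f$}: f\in K_{(j+1)r}\},\qquad
\dim V=\dim K_{(j+1)r}-\dim K_{jr},
\end{equation}
where the spaces $K_u$ are those of the system for $f_t$.  If the system
is sharp, early pieces are free and late pieces are fixed.  The
procedure of the merged array is \alg{Merge-Quantize}, shown in
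Table~\ref{tab:merge}.  Cosets travel up the tree and values travel
down, so every tie within an array is broken by its parent.

\begin{table}[htb]
\caption{The procedure of a merged array.\label{tab:merge}}
\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}\small
\alg{Merge-Quantize}
\begin{algorithmic}[1]
\FOR{$s=1,\dots,T'$}
\FOR{each row $t$ with $j=c_t-s\ge0$}
\IF{piece $j$ of $f_t$ is early}
\STATE Announce $0$
\ELSIF{it is critical}
\STATE Obtain the children's announcements for their stage $t$, if not
yet obtained
\STATE Find a solution $f$ of \eqref{eq:constraint} agreeing with $f_t$ in
all pieces above $j$, and announce piece $j$ of $f$
\ELSE
\STATE Announce piece $j$ of $f_t$
\ENDIF
\ENDFOR
\STATE Receive the values for stage $s$ and record them as pieces of the
$f_t$
\STATE If the last critical piece of some $f_t$ has just been recorded,
complete $f_t$ to a solution of \eqref{eq:constraint} and hand the values
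$\beta_if_t(\xi_i)$ to the children
\ENDFOR
\STATE \textbf{return} the stored pieces and the stored bits of the
children
\end{algorithmic}
\end{minipage}}
\end{center}
\end{table}

\subsubsection{The root}

For a source of length $M=a_0g^H\le n$, the algorithm
\alg{Tree-Quantize} builds one array of level $H$ and supplies its cell
values stage by stage.  Suppose a stage has $v$ fixed cells.  The values
are again $\beta_if(\xi_i)$, with fresh multipliers.  If no cell is
partial, $f$ has degree less than $v$.  If one cell is partial, with
codimension $d$, then $f$ may also have a coefficient of degree $v$,
confined to its first $\min(a_H,d+\lambda)$ bits.  The \emph{root test}
asks that in every stage such polynomials can satisfy
\eqref{eq:constraint} for all choices of the $b_i$.

The algorithm fails if any test fails.  Otherwise, for each stage it
finds $f$ and sends the number of bits of $f$, in a field of $O(\log n)$
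bits, followed by those bits.  It then sends the stored bits.  The
decoder recomputes the schedule from the pilots and evaluates
polynomials from the root down to level 0.

\subsubsection{Guarantees}

The next three theorems say that the messages are consistent, that the
algorithm seldom fails and wastes few bits, and that it is fast.

\begin{thrm}
\label{th:correct}
An array which passes is regular, with the subspaces \eqref{eq:newV} and
the procedure \alg{Merge-Quantize} at each merge.
\end{thrm}

\begin{thrm}
\label{th:length}
For every outcome of the pilots, $R_h\le\ell^h$ and $T_h\le\ell^{h+1}$.
Whether \alg{Tree-Quantize} fails depends only on the pattern and the
shared randomness.  If positions are unerased independently with the
known probability $p$, it fails with probability at most
$n^{O(1)}2^{-\lambda}$.  When it does not fail, the reconstruction
matches the source and the description has at most
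$k(\vec z)+\Ot(M^\rho)$ bits.
\end{thrm}

\begin{thrm}
\label{th:time}
\alg{Tree-Quantize} and its decoder run in time
$\Ot(M+M^{\tau+\epsilon})$, including the pilots and the tests,
uniformly in $p$.
\end{thrm}

\subsection{Linear Time}

To remove the logarithmic factors, we first apply $O(\log\log n)$ levels
of the polar transform \cite{Arikan,KU}.  This splits the source into
shorter sources, nearly all of which are entirely erased or entirely
unerased and need no further work.  Stopping at this depth is the idea
behind pruned polar codes \cite{WD}.  A random permutation removes the
assumption on the pattern, and we arrive at our main result.

\begin{thrm}
\label{th:main}
Fix $0<\rho<1/3$ and $\epsilon>0$, and let $\tau$ be given by
\eqref{eq:tau}.  There is a prefix-free quantizer with shared randomness
whose encoder and decoder run in worst-case time
$O(n+n^{\tau+\epsilon})$ on a word RAM and which has the following
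property.  For every $\vec z\in\{0,1,*\}^n$ the reconstruction always
matches $\vec z$, and with probability $1-n^{-\Omega(\log n)}$ the
description has at most $k(\vec z)+O(n^\rho)$ bits.  In particular,
time $O(n)$ is achievable whenever
\[
\rho>\frac{\omega-2}{3\omega-2}.
\]
\end{thrm}

The threshold is $1/7$ for $\omega=3$ and is less than $0.073$ for
$\omega=2.372$.  For the memoryless source no shared randomness is needed
once a code has been chosen.  Below, $Q$ is the standard Gaussian tail
function, and a code is specified by a table of $O(n)$ words.

\begin{corol}
\label{cor:main}
Fix $e,\delta\in(0,1)$.  For the memoryless source there exist
deterministic codes, encoded and decoded in time $O(n)$, of each of the
following kinds:
\begin{enumerate}
\item[(a)] variable-length codes with zero distortion and expected length
at most $n(1-e)+O(n^{0.073})$;
\item[(b)] fixed-length codes with zero distortion with probability at
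least $1-\delta$ and length at most
\[
n(1-e)+\sqrt{ne(1-e)}\,Q^{-1}(\delta)+O(n^{0.073}).
\]
\end{enumerate}
No code of any complexity improves on the first two terms in (b) by more
than $O(\log n)$.
\end{corol}

\section{Concluding Remarks}
\label{sec:remarks}

A linear-time erasure quantizer can waste far fewer bits than the
fluctuations of its source.  Martinian and Yedidia singled out scheduling
and tie-breaking as the central design questions for iterative
quantization, and scheduling is where our gain comes from.  Slow
variations in load shift the times at which constraints are resolved, and
only the variation between neighboring stages requires dense linear
algebra.

The result has limitations.  It is asymptotic, with very large
constants.  The code is a union of linear codes, selected by transmitted
lengths which depend on the erasure pattern, so dualizing it does not
give a code for the BEC.  Finally, we prove no lower bound on the
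redundancy of fast quantizers.  Our threshold tends to zero as $\omega$
tends to 2, but we do not know whether redundancy $O(\log n)$ is possible
in linear time.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Free symbols impose no condition and may be deleted.  Suppose $v$ symbols
are fixed, and let $Z$ be the monic polynomial of degree $v$ vanishing at
their points.  Clearly $K_u=0$ for $u\le v$.  For $u\ge v$, the
polynomials of degree less than $u$ satisfying the fixed conditions are
\begin{equation}
\label{eq:PZq}
f=P+Zq,\qquad \deg q<u-v,
\end{equation}
where $P$ is the interpolant of degree less than $v$.  The remaining
conditions form a system for $q$ with load $\theta-v$ and independent
uniform nonzero multipliers $\beta_iZ(\xi_i)$.  So we may assume that all
symbols are partial and that $N\le g$.  Put $d_i=\codim V_i$.  Each half
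of sharpness needs to be checked only for the extreme value of $u$.

Let $u\le\theta-1$ and $I\subseteq\{1,\dots,N\}$.  At most $2^{a(u-|I|)}$
nonzero polynomials of degree less than $u$ vanish at $\xi_i$ exactly for
$i\in I$.  Each of them lies in $K_u$ with probability
\[
\prod_{i\notin I}\frac{2^{a-d_i}-1}{2^a-1}
\le\prod_{i\notin I}2^{-d_i}\le2^{a(|I|-\theta)}.
\]
Summing over $I$ gives
$\Pr[K_u\ne0]\le2^{g+a(u-\theta)}\le2^{g-a}\le2^{-\lambda}$.

Now let $u\ge\theta+1$, and take orthogonal complements with respect to
the trace form.  If some choice of the $b_i$ has no solution, then there
are $w_i\in V_i^\perp$, not all zero, with
$\Tr\sum_iw_i\beta_if(\xi_i)=0$ whenever $\deg f<u$.  Since $f$ can be
multiplied by any scalar, the vector with entries $y_i=w_i\beta_i$ lies
in the dual of the Reed--Solomon code of dimension $u$.  This dual has at
most $2^{a(|I|-u)}$ nonzero words with support exactly $I$.  For each
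such word, the probability that $y_i/\beta_i\in V_i^\perp$ for all $i$ is
at most $\prod_{i\in I}2^{d_i-a}\le2^{a(\theta-|I|)}$.  Summing over $I$
again gives at most $2^{g+a(\theta-u)}\le2^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:correct}]
We use induction on the level, so we may assume that the children are
regular and that the test passes.

We first locate the critical pieces.  Piece $j$ of $f_t$ is critical
exactly when $\theta_t-1-r<jr<\theta_t+1$.  Since $r\ge48$, a row has
either one critical piece or two consecutive ones, and
$j=\lfloor\theta_t/r\rfloor$ is always critical.  Put
$\phi_t=c_t-\theta_t/r$.  If $s=c_t-j$ is the stage of a critical piece,
then $\phi_t-1/r<s<\phi_t+1+1/r$, so both $s$ and $s+1$ lie in
\[
I_t=(\phi_t-1,\ \phi_t+3).
\]
By \eqref{eq:load} and \eqref{eq:offsets},
\[
\phi_t=\eta_t+\sum_{i\le t}
\Bigl(5+\frac{\sigma_i+\hat\Delta_i-\Delta_i}{r}\Bigr)
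\qquad\text{with }0\le\eta_t<1.
\]
The test ensures that the $i$th summand lies in $[5,5+2\sigma_i/r]$.
Hence $\phi_1\ge5$, $\phi_t-\phi_{t-1}>4$, and $\phi_T<T'-3$ by
\eqref{eq:stages}.  The intervals $I_1,\dots,I_T$ are therefore disjoint,
increasing, and contained in $[1,T']$.  In particular all critical pieces
are cells, all pieces set to zero are early, and all stored pieces are
late.

To verify (A1), we show by induction on $t$ that $f_t$ is completed at
the end of its last critical stage, and that the children then receive
legal values for their stage $t$.  When the first critical piece $j$ of
$f_t$ is reached, the earlier polynomials are complete, because the
intervals are ordered.  So the children can make their announcements in
step~6.  Piece $j+1$ is early, so $(j+1)r\ge\theta_t+1$.  By sharpness,
whatever values the pieces above $j$ have received, they extend to a
solution of \eqref{eq:constraint}.  Thus step~7 succeeds.  The solutions
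with these higher pieces form a coset of $K_{(j+1)r}$, so by
\eqref{eq:newV} every value in the announced coset again extends to a
solution.  If there is a second critical piece, step~7 therefore succeeds
for it too, with the same conclusion.  For the last critical piece $j$,
either $j=0$ or $jr\le\theta_t-1$.  In both cases $K_{jr}=0$, so the
completion of $f_t$ exists and is unique.  It determines the late pieces
before any of them is announced or stored.  After stage $T'$ the children
have finished all their stages, and (A1) for the children shows that the
reconstruction matches.

For (A2), the cells of row $t$ hold the coefficients with degrees in
$[u_0,u_1)$, where $u_1=c_tr$ and $u_0=r\max(0,c_t-T')$.  We have
$K_{u_0}=0$ and $\dim K_{u_1}=(u_1-\theta_t)a$.  The dimensions in
\eqref{eq:newV} telescope, so the codimensions in this row sum to
\[
(u_1-u_0)a-(u_1-\theta_t)a=(\theta_t-u_0)a.
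\]
Adding the $u_0a$ stored bits of the row gives $\theta_ta$, which is the
total codimension of the children's cells in stage $t$.  Summing over $t$
and using (A2) for the children proves (A2).

For (A3), only critical pieces can be partial, and each stage has at most
one of these.  Now follow $\dim V$ along row $t$, taking it to be $ra$ at
stage 0 and to be $0$ once the row has no more cells.  It equals $ra$
before the critical stages and $0$ after them.  If pieces $j$ and $j-1$
are both critical, then $\theta_t-1<jr<\theta_t+1$.  So $jr-2$ is an
integer less than $\theta_t-1$, which gives $\dim K_{jr}\le2a$.  Also
$\dim K_{(j+1)r}>(r-1)a$.  Hence piece $j$ has dimension at least
$(r-3)a$, and piece $j-1$ has dimension at most $2a$.  In all cases the
dimension is nonincreasing along the row, and it changes only at stages
in $I_t$.  The intervals being disjoint, at most one row contributes to
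any drop of the merged array, and that drop lies in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:length}]
The bounds on $R_h$ and $T_h$ hold for $h=0$.  Assume them for $h$.  Then
$R_{h+1}=T_h\le\ell^{h+1}$.  Whether or not the pilot arrays pass, we have
$\sum_t\hat\Delta_t\le gR_h$.  By the Cauchy--Schwarz inequality and
$g\ge\lambda\ell$,
\[
\sum_t\sigma_t\le4\sqrt{\lambda T_h\,gR_h}+8\lambda T_h
\le12\,\ell^{h+1}\sqrt{\lambda g/\ell}\le\frac r4\,\ell^{h+2}.
\]
So \eqref{eq:stages} gives
$T_{h+1}\le10T_h+\frac12\ell^{h+2}\le\ell^{h+2}$.

The tests involve only subspaces, and hence only the pattern and the
shared randomness.  Consider one merge from level $h$ to level $h+1$ in
the tree for the source.  Condition on the pilots of levels below $h$,
which fix the schedules inside every array of level $h$.  The $g$
children and the $g$ arrays of the level $h$ pilot are then independent
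and identically distributed.  Thus $\Delta_t$ and $\hat\Delta_t$ are sums
of independent variables in $[0,1]$ with a common mean $\nu$.  By
Bernstein's inequality, except with probability $4\exp(-\lambda)$, both
lie within $\sqrt{2\nu\lambda}+\lambda$ of $\nu$.  In that case
$\nu\le\hat\Delta_t+\nu/2+2\lambda$, so $\nu\le2\hat\Delta_t+4\lambda$ and
\[
|\Delta_t-\hat\Delta_t|
\le2\sqrt{4\lambda\hat\Delta_t+8\lambda^2}+2\lambda\le\sigma_t.
\]
If the children pass, each of their stages contains at most $g$ partial
cells, whose subspaces are independent of the new multipliers.  There are
enough points $\xi_i$, since $2^{a_h}\ge2^\lambda>gR_h$.  So
Theorem~\ref{th:sharp} applies.  The probability that the children pass
but the merge does not is therefore at most $6T_h2^{-\lambda}$.

Next suppose that the array of level $H$ passes, and consider one stage of
the root test.  By \eqref{eq:PZq} it can fail only if there is a partial
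cell, say with data $V,\beta,\xi$ and codimension $d$, and
$d+\lambda<a_H$.  The constant $q$ then ranges over a fixed subspace $U$
of dimension $d+\lambda$.  Failure means that
$w\beta Z(\xi)\in U^\perp$ for some nonzero $w\in V^\perp$.  There are
fewer than $2^d$ such $w$, and for each the probability is at most
$2^{-d-\lambda}$.  A union bound over all merges and all stages of the
root gives the failure probability $n^{O(1)}2^{-\lambda}$.

If every test passes, the reconstruction matches by (A1).  The bits sent
for a stage exceed its total codimension by at most $\lambda+O(\log n)$.
By (A2) the length is at most $k(\vec z)+O(\lambda T_H)$, and
$T_H\le\ell g^{\rho H}\le\ell M^\rho$.  The schedule determines the number
of stored bits, so the decoder knows where the description ends.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
The numbers $\lambda,g,\ell,r,a_0$ are all $\Ot(1)$.  Consider one
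polynomial $f_t$ in a merge of arrays of level $h$, and write $a=a_h$.
Since $\hat\theta_t\le N_t\le gR_h$, it has at most
$gR_h+rT_{h+1}=\Ot(\ell^h)$ coefficients, and it is evaluated at
$\Ot(\ell^h)$ points.  With schoolbook methods, evaluation, interpolation,
and the computation of $Z$ and of a product $Zq$ all take time
$\Ot(\ell^{2h}a)$.

If $v$ of the cells are fixed, then $v\le\theta_t\le v+g$.  The sharpness
test, the subspaces of the critical pieces, step~7 and the completion of
$f_t$ each concern a system \eqref{eq:constraint} in which the unknown
coefficients have degrees below some $u\le\theta_t+r+1$.  (Known higher
coefficients are absorbed into the $b_i$.)  There are $O(1)$ such systems.
If $u\le v$, the only candidate is the interpolant $P$.  Otherwise
\eqref{eq:PZq} leaves a binary system for $q$ with at most $ga$ equations
and $(g+r+1)a$ unknowns.  Writing it down takes $\Ot(a)$ field operations
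and multiplication by parity check matrices of the partial subspaces.
This and solving it take time $\Ot(a^\omega)$.  To obtain the subspace
\eqref{eq:newV}, we compute only the $r$ relevant coefficients of $Zq$ for
each of the $\Ot(a)$ vectors $q$ in a basis of the kernel.  This takes
time $\Ot(a^2)$, and passing to a parity check matrix takes
$\Ot(a^\omega)$.  Free and fixed cells are represented by flags.  Hence
each polynomial costs $\Ot(a_h^\omega+\ell^{2h}a_h)$, and the same bound
with $h=H$ holds for each stage of the root.

The tree has $\Ot(g^{H-h}\ell^h)$ polynomials over $\F_{2^{a_h}}$.  The
pilots cover at most $2M$ positions in total, so they at most triple this
number.  By \eqref{eq:params}, the running time is
\[
\Ot\Bigl(\sum_{h=0}^Hg^{H-h}\bigl[(\ell r^\omega)^h+(\ell^3r)^h\bigr]\Bigr)
\le\Ot\Bigl(\sum_{h=0}^Hg^{H-h}\bigl[g^{(\tau+\epsilon)h}+g^h\bigr]\Bigr)
=\Ot(M+M^{\tau+\epsilon}).
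\]
The decoder only runs the pilots and evaluates the polynomials, so it
obeys the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
It suffices to obtain redundancy $\Ot(n^\rho)$ in time
$O(n)+\Ot(n^{\tau+\epsilon})$.  The logarithmic factors then disappear on
applying that result with slightly smaller $\rho$ and $\epsilon$.  The
last assertion of the theorem follows because $\tau<1$ exactly when
$\rho>(\omega-2)/(3\omega-2)$.

We first recall the polar step.  A source with halves $\vec z\,'$ and
$\vec z\,''$ is reconstructed as $(\vec x+\vec y,\vec y)$.  We quantize
$\vec x$ first, requiring $x_i=z_i'+z_i''$ if both symbols are unerased
and treating $x_i$ as erased otherwise.  Once $\vec x$ is known, we
require $y_i=z_i''$ if $z_i''$ is unerased and $y_i=z_i'+x_i$ if $z_i'$ is
unerased.  These requirements are consistent.  The two new patterns depend
only on the old pattern, and their sizes add up to its size.  If positions
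are unerased independently with probability $p$, the same holds within
each new pattern, with probability $p^2$ or $2p-p^2$ respectively.
Recursing to depth $D$ gives $2^D$ sources, to be quantized in order, with
parameters $p_1,\dots,p_{2^D}$.  Call source $j$ \emph{active} if
$2^{-\lambda}<p_j<1-2^{-\lambda}$.

We claim that for each constant $A$ there is a $D_0=O(\log\log n)$ such
that, for all $p$ and all $D\ge D_0$, at most a fraction $(\log n)^{-A}$
of the sources are active.  This is the two-phase argument of \cite{AT},
which we repeat to make the uniformity in $p$ clear.  Follow $Y=4p(1-p)$
down a uniformly random branch.  One step multiplies $Y$ by $p(1+p)$ or by
$(1-p)(2-p)$.  Both factors are at most 2, and the smaller is at most $Y$.
By the Cauchy--Schwarz inequality, the mean of their square roots is at
most $\sqrt3/2$.  Let $D_2=\lfloor D/12\rfloor\ge1$ and $D_1=D-D_2$.  By
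Markov's inequality, after $D_1$ steps we have $Y\le(3/4)^{D_1/2}$ except
with probability $(3/4)^{D_1/4}$.  Then $-\log Y\ge D_1/5\ge D_2+1$.  From
this point on, $-\log Y$ minus the number of remaining steps is at least
1, never decreases, and at least doubles whenever the smaller factor is
chosen.  By Hoeffding's inequality this happens at least $D_2/4$ times,
except with probability $\exp(-D_2/8)$.  So all but a fraction
$2^{-\Omega(D)}$ of the sources satisfy
$\min(p_j,1-p_j)\le2^{-2^{D_2/4}}$, which proves the claim.

Choose $A$ larger than the exponent of the logarithmic factor in
Theorem~\ref{th:time}.  Let $H$ be the largest integer with
$2^{D_0}a_0g^H\le n$, put $M=a_0g^H$, and let $D$ be the least integer
with $n'=2^DM\ge n$.  Then $D_0\le D=O(\log\log n)$ and $n'<2n$.

The encoder sends $k=k(\vec z)$, pads the source with erasures to length
$n'$, and applies a shared uniformly random permutation.  It runs the
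polar recursion with $p=k/n'$.  A source with $p_j\le2^{-\lambda}$ is
reconstructed as zero, and the encoder fails if it has an unerased
position.  A source with $p_j\ge1-2^{-\lambda}$ is sent verbatim, and the
encoder fails if it has an erasure.  Each active source is described by
\alg{Tree-Quantize} with parameter $p_j$, and the encoder decodes that
description in order to continue the recursion.  If anything fails, the
encoder instead sends $n$ bits matching $\vec z$.  An initial flag bit
distinguishes the two cases, so the code is prefix-free and the
reconstruction always matches.

If the positions were unerased independently with probability $p$, then
Theorem~\ref{th:length} and a union bound would give failure probability
$n^{O(1)}2^{-\lambda}$.  The permuted pattern has this distribution
conditioned on having exactly $k$ unerased positions.  That event has
probability at least $1/(n'+1)$, as $k$ is a mode of the binomial
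distribution.  Since failure depends on the source only through its
pattern, the true failure probability is also
$n^{O(1)}2^{-\lambda}=n^{-\Omega(\log n)}$.  In the absence of failure,
the length is at most $k+O(\log n)+2^D\,\Ot(M^\rho)=k+\Ot(n^\rho)$.

The permutation, and packing the pattern and the values into words, take
time $O(n)$.  A level of the polar recursion consists of bitwise
operations on whole vectors and takes time $O(n/\log n+2^D)$, so all $D$
levels take time $O(n)$.  Computing the $p_j$ takes time $\Ot(1)$.  The
active sources have total length at most $2n(\log n)^{-A}$, and there are
$\Ot(1)$ of them.  By Theorem~\ref{th:time} they take time
$O(n)+\Ot(n^{\tau+\epsilon})$.  The same bounds hold for the decoder.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply Theorem~\ref{th:main} with $\omega=2.372$ and $\rho=0.073$.  The
algorithms read $O(n)$ random words, and fixing these words specifies a
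deterministic code.  The count $k=k(\vec z)$ is binomial with mean
$n(1-e)$, and the description always has $O(n)$ bits.  So (a) holds on
average over the random words, and hence for some choice of them.

For (b), let $k_0$ be the least integer with $\Pr[k>k_0]\le\delta-1/n$.
By the Berry--Esseen theorem,
$k_0=n(1-e)+\sqrt{ne(1-e)}\,Q^{-1}(\delta)+O(1)$.  On average over the
random words, the description has at most $k_0+O(n^{0.073})$ bits with
probability at least $1-\delta$.  Fix words for which this holds, and pad
the descriptions to that length.

Conversely, a code with $2^m$ reconstructions matches a source with $k$
unerased positions with probability at most $2^{m-k}$.  Its failure
probability is therefore at least $\Pr[k>m+\log n]-1/n$.  If this is at
most $\delta$, the Berry--Esseen theorem gives $m\ge k_0-O(\log n)$.
\end{proof}

\end{document}
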